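\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{obs}[theorem]{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\out}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Fsp}{F_{\mathrm{SP}}}

\title{The Price of Obviousness under Noisy Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Probabilistic verification makes any social choice function obviously strategyproof (OSP) if every lie has some chance of being caught and fines are large enough. The known fines are inversely proportional to the smallest such chance, which is tiny when the device is a noisy measurement. We ask how large they have to be. We assume that the detection probability is a metric on a set of $N$ types, that outcomes form a convex set, and that valuations are Lipschitz. For $n\ge3$ agents, the least fine with which deterministic OSP mechanisms implement all $1$-Lipschitz functions is exactly the ultrametric distortion of the metric, which is $N-1$ for equally spaced types on a line. Randomization improves the dependence on $N$ exponentially: on every metric, a universally OSP clock mechanism with fine $O(n\log N/\eps)$ returns the exact outcome with probability $1-\eps$. For large $N$ this is optimal up to a constant factor, already for a divisible public project with types on a line.
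\end{abstract}

\section{Introduction}
How much harsher must a punishment be if it has to deter lies \emph{obviously}? A mechanism is obviously strategyproof (OSP) if, whenever an agent moves, the worst that can follow from honesty is at least as good as the best that can follow from a lie \citep{Li}. Agents need no contingent reasoning to play such a mechanism. The requirement is demanding, and it excludes stable matching \citep{AG}, median voting \citep{BG} and efficient combinatorial auctions \citep{Ron}. Some of the lost ground can be recovered by monitoring the agents \citep{FV17} or by randomizing \citep{RS}.

\citet{FV18} proposed another remedy, \emph{probabilistic verification}: a lie is caught with some probability, and is then fined. They show that a direct mechanism implements any social choice function, with a fine equal to the range of the valuations divided by the least probability with which a lie is caught. Their motivating device is a GPS logger with a measurement error, and for this device the bound is at its weakest. A noisy logger catches a lie with probability proportional to its size. With $N$ equally spaced locations the fine thus grows linearly in $N$. By contrast, ordinary strategyproofness of a Lipschitz function needs a fine that does not depend on $N$, because a small lie brings a small gain. This argument fails for OSP, where the agent compares a small lie in the best scenario with the truth in the worst one. We ask whether the gap can be avoided by questioning the agents more cleverly.

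\paragraph{Our contribution.}
We let the probability that type $t$ is caught when claiming $t'$ be a metric $d(t,t')$ on a finite set of $N$ types. Outcomes form a convex set, such as locations or funding levels, and valuations are $1$-Lipschitz in the outcome.

We first settle the deterministic case (Theorem~\ref{thm:det}). For every metric and $n\ge3$ agents, the least fine that suffices for all $1$-Lipschitz social choice functions is exactly the distortion with which $d$ embeds into an \emph{ultrametric}. On the line this is $N-1$, so no deterministic way of asking questions removes the linear growth. A fine of order $N$ is needed even to locate a facility within a small constant distance of the median.

Our main result is that randomization does remove it (Theorem~\ref{thm:main}). For every metric, every $1$-Lipschitz function and every fine $F\ge128$, there is a distribution over deterministic OSP mechanisms that, on each profile, returns the exact outcome with probability at least $N^{-128n/F}$. A fine of $O(n\log N/\eps)$ thus gives success probability $1-\eps$. For types in a $k$-dimensional normed space the expected error is $O(nk/F)$, whatever the number of types. In such spaces we can also implement discontinuous functions, on the profiles that are not close to a discontinuity. The mechanism draws a random hierarchy of clusters and lets the agents descend it under a clock. An agent who is too close to the border of her cluster stops the clock. The random hierarchies are the Ramsey partitions of \citet{MN}, in the form given by \citet{NT}, which were devised for the metric Ramsey problem \citep{BLMN}. The new ingredient is the clock, which keeps honesty obviously dominant for all types, including those that the hierarchy treats badly.

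We finally prove a matching lower bound for a divisible public project with types on a line (Theorem~\ref{thm:lower}). The hard function hides a secret-shared bit at every scale. For this problem we obtain the \emph{price of obviousness}, that is, the worst ratio between the fine needed for OSP and the fine needed for strategyproofness. It is
\[
\Theta(nN)\ \text{ for deterministic mechanisms,}\qquad
\Theta\!\left(\frac{n^2\log N}{\eps}\right)\ \text{ for failure probability }\eps\le\tfrac12,
\]
the latter when $N\ge(n/\eps)^3$ is a sufficiently large power of a fixed integer (Corollary~\ref{cor:price}). We make no attempt to optimize absolute constants.

\section{Preliminaries}\label{sec:prelim}
There are $n\ge2$ agents, each with a private \emph{type} in a finite set $D$ of size $N\ge2$. The set $\out$ of \emph{outcomes} is a convex subset of a normed space. Agent $i$ of type $t$ has valuation $v_i(t,s)$ for outcome $s$, and we assume throughout that $|v_i(t,s)-v_i(t,s')|\le\|s-s'\|$. A \emph{social choice function} is a map $f\colon D^n\to\out$.

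We describe mechanisms in the gradual revelation form that is standard for OSP \citep{BG,FV17,Mac}. A \emph{deterministic mechanism} $\M$ is a finite rooted tree. Each node $u$ carries a product set $D(u)=D_1(u)\times\dots\times D_n(u)$, and the root carries $D^n$. At an internal node one agent $i$ is shown a partition of $D_i(u)$ and names the class that contains her type. Her answer selects a child, at which $D_i(u)$ is replaced by this class. Each leaf carries a single profile $\bb$ and an outcome $\M(\bb)$. Two profiles \emph{diverge} at $u$ if both lie in $D(u)$ and they proceed to different children. We say that $\M$ \emph{implements} $f$ if $\M(\bb)=f(\bb)$ for all $\bb$.

\paragraph{Noisy verification.}
We work in the full verification model of \citet{FV18}. At the end all agents are checked. An agent of type $t$ who behaved as type $t'$ is caught with probability $d(t,t')$, and then pays a fine $F$. There are no other transfers. Honest agents never pay, so nothing would be gained by letting the fine vary below a cap $F$. The mechanism is \emph{OSP with fine $F$} if
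\begin{equation}\label{eq:osp}
v_i(b_i,\M(\bb))\ \ge\ v_i(b_i,\M(\bb'))-F\,d(b_i,b_i')
\end{equation}
whenever $\bb$ and $\bb'$ diverge at a node of agent $i$. A randomized mechanism is \emph{universally OSP with fine $F$} if it is a distribution over deterministic mechanisms that satisfy \eqref{eq:osp}. Its coins may therefore be tossed in public before the play starts.

We assume that $d\colon D\times D\to[0,1]$ is a metric, and write $B(t,r)$ for its closed balls. Our positive results remain true if lies are caught with probability at least $d$, and the negative ones if they are caught with probability at most $d$. For example, suppose that a logger returns a uniform point of $[t-\delta,t+\delta]$, and that a report farther than $\delta$ from the reading is fined. Then $d(t,t')=\min\{1,|t-t'|/2\delta\}$. By \emph{the line} we mean the case
\[
D=\{0,\tfrac1N,\dots,\tfrac{N-1}N\},\qquad d(t,t')=|t-t'|,
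\]
which corresponds to $\delta=1/2$.

Let $d_\infty(\bb,\bb')=\max_i d(b_i,b'_i)$. For $L>0$, the function $f$ is \emph{$L$-Lipschitz} if $\|f(\bb)-f(\bb')\|\le L\,d_\infty(\bb,\bb')$. On the line, the median, the mean and the midpoint of the extremes are all $1$-Lipschitz.

In the \emph{divisible public project} problem, the outcome is a funding level $s\in[0,1]$ and everybody wants more of it: $v_i(t,s)=s$. Types are the facts on which the level should depend. Here the least fine that makes $f$ strategyproof is
\[
\Fsp(f)=\max_{i,\ \bb_{-i},\ t\ne t'}\frac{|f(t,\bb_{-i})-f(t',\bb_{-i})|}{d(t,t')}.
\]
Changing one coordinate at a time shows that a non-constant $f$ is $n\Fsp(f)$-Lipschitz.

Call $\M$ \emph{obviously $F$-Lipschitz} if $\|\M(\bb)-\M(\bb')\|\le F\,d(b_i,b_i')$ whenever $\bb$ and $\bb'$ diverge at a node of agent $i$. The following is immediate from \eqref{eq:osp}.

\begin{obs}\label{obs:lip}
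An obviously $F$-Lipschitz mechanism is OSP with fine $F$. For the divisible public project the converse holds too.
\end{obs}

Detection probabilities that depend on the lie go back to \citet{CESY}; see also \citet{BK}. \citet{KC} study general reporting costs, for which they relate the revelation principle to triangle inequalities, and \citet{FTZ} and \citet{MWB} minimize the amount of verification. These works deal with classical incentive compatibility. For OSP, we know of no bound on the fines of a noisy device other than those of \citet{FV18}, which concern direct mechanisms.

\section{Deterministic mechanisms}\label{sec:det}
An \emph{ultrametric} is a metric $\rho$ with $\rho(t,t'')\le\max\{\rho(t,t'),\rho(t',t'')\}$. Its closed balls of a given radius partition $D$, and these partitions get finer as the radius decreases. The \emph{ultrametric distortion} $\kappa$ of $d$ is the least number such that $d\le\rho\le\kappa d$ for some ultrametric $\rho$.

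\begin{theorem}\label{thm:det}
For every metric $d$ the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item Every $L$-Lipschitz function is implemented by a deterministic OSP mechanism with fine $\kappa L$.
\item If $n\ge3$, there is a $1$-Lipschitz function for the divisible public project that no deterministic OSP mechanism with fine less than $\kappa$ implements.
\item There is a function $f$ for the divisible public project, with $\Fsp(f)=1/n$, that no deterministic OSP mechanism with fine less than $(1-1/n)\kappa$ implements.
\end{enumerate}
\end{theorem}

We recall a standard description of $\kappa$. Let $\rho_0(t,t')$ be the least $\beta$ such that $t$ and $t'$ are joined by a sequence of types with consecutive distances at most $\beta$. Then $\rho_0$ is an ultrametric and $\rho_0\le d$, so rescaling it gives $\kappa\le\max d/\rho_0$. Conversely, if $d\le\rho\le\kappa d$ for an ultrametric $\rho$, then applying the ultrametric inequality along a sequence gives $d\le\kappa\rho_0$. Hence $\kappa=\max_{t\neq t'} d(t,t')/\rho_0(t,t')$. In particular $\kappa\le N-1$, with equality on the line.

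\begin{proof}[Proof of Theorem~\ref{thm:det}]
For (i), take an ultrametric $\rho$ with $d\le\rho\le\kappa d$, and let $h_0>\dots>h_m=0$ be its values. In round $j=1,\dots,m$, each agent in turn names her $\rho$-ball of radius $h_j$. The outcome is $f(\bb)$. If $\bb$ and $\bb'$ diverge at a node of $i$ in round $j$, then $\rho(b_l,b'_l)\le h_{j-1}$ for every $l$, with equality for $l=i$. Therefore $\|f(\bb)-f(\bb')\|\le Lh_{j-1}\le\kappa L\,d(b_i,b_i')$, and Observation~\ref{obs:lip} applies.

For (ii) and (iii), choose types $a_0,\dots,a_m$ with consecutive distances at most $\beta$ and $d(a_0,a_m)=\kappa\beta>0$. Let $\varphi(t)=d(t,a_0)$. Given a mechanism, let $u$ be the deepest node with $\{a_0,\dots,a_m\}^n\subseteq D(u)$. The question put to agent $i$ at $u$ separates two consecutive types $a,a'$ of the sequence, which we name so that $\varphi(a)\le\varphi(a')$. Let $\bb$ give type $a$ to $i$ and $a_0$ to all others, and let $\bb'$ give $a'$ to $i$ and $a_m$ to all others. These profiles diverge at $u$, so OSP requires $|\M(\bb)-\M(\bb')|\le F\beta$. If $f$ is the lower median of $\varphi(b_1),\dots,\varphi(b_n)$ and $n\ge3$, then $f(\bb')-f(\bb)=\kappa\beta$. If $f$ is their average, then $\Fsp(f)=1/n$ and $f(\bb')-f(\bb)\ge(1-1/n)\kappa\beta$.
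\end{proof}

The obstacle persists for facility location, where the median is strategyproof with no fine at all, and it persists if errors are allowed.

\begin{proposition}\label{prop:median}
On the line, let $n\ge3$, $\out=[0,1]$ and $v_i(t,s)=-|t-s|$. A deterministic OSP mechanism whose outcome is always within $\eta$ of the lower median has fine $F\ge(N-1)/2-2\eta N$.
\end{proposition}
\begin{proof}
The deepest node with $D(u)=D^n$ separates two adjacent types $a,a'$ of some agent. Suppose her type is $a$. If she is honest and all others are at the end of $D$ farthest from $a$, her valuation is at most $\eta-\frac{N-1}{2N}$. If she behaves as $a'$ and all others are at $a$, her utility is at least $-\eta-F/N$. The claim follows from \eqref{eq:osp}.
\end{proof}

\section{Randomized mechanisms}\label{sec:rand}
These lower bounds come from two close types that lie on opposite sides of an early question. Such pairs are present in every mechanism that we may draw, and their constraints must be met. However, a given type is unlikely to be near one of them if the questions are random. We show that the damage can be confined to the profiles in which this happens.

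\begin{theorem}\label{thm:main}
Let $f$ be $L$-Lipschitz, let $F\ge128L$, and let $\mu$ be a probability measure on $D$ with full support. There is a universally OSP mechanism $\M$ with fine $F$ such that, for every profile $\bb$ and every $\eta\ge0$,
\[
\Pr\big[\,\|\M(\bb)-f(\bb)\|\le27L\eta\,\big]\ \ge\ \prod_{i=1}^n\mu\big(B(b_i,\eta)\big)^{128L/F}.
\]
\end{theorem}

The measure $\mu$ is a parameter that the designer chooses; no prior on types is assumed.

\paragraph{A clock mechanism.}
Fix $K>0$ and an ultrametric $\rho\ge d$. We define the \emph{defect} of a type $t$ as
\[
\psi(t)=\max_{t'\in D}\big(\rho(t,t')-K\,d(t,t')\big).
\]
Taking $t'=t$ shows that $\psi(t)\ge0$. The defect is large when $\rho$ separates $t$ from a nearby type at a coarse scale.

\begin{lemma}\label{lem:defect}
For all $t,a\in D$ we have $|\psi(t)-\psi(a)|\le K\,d(t,a)$. Moreover, if $\rho(t,a)\ge2\psi(t)$ then $\rho(t,a)\le2K\,d(t,a)$.
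\end{lemma}
\begin{proof}
For every $t'$,
\[
\rho(t,t')\le\max\{\rho(a,t),\rho(a,t')\}\le\psi(a)+K\max\{d(a,t),d(a,t')\}\le\psi(a)+K\,d(a,t)+K\,d(t,t').
\]
Thus $\psi(t)\le\psi(a)+K\,d(a,t)$, and the first claim follows by symmetry. The second follows from $\rho(t,a)\le\psi(t)+K\,d(t,a)$.
\end{proof}

Now give each agent $i$ an ultrametric $\rho_i\ge d$, with defect $\psi_i$. Fix an order on $D$. For $h\ge0$, let $c_h(\bb)$ be the profile whose $i$-th entry is the first type in the $\rho_i$-ball of radius $h$ around $b_i$. We define the \emph{standing outcome} at scale $h$ by
\[
y_\bb(h)=\frac1h\int_h^{2h}f(c_\sigma(\bb))\,d\sigma\quad(h>0),\qquad y_\bb(0)=f(\bb).
\]
It lies in $\out$ by convexity. Smoothing across scales in this way is a familiar device in Lipschitz extension (cf.\ \citealp{LN}).

\begin{lemma}\label{lem:standing}
If $f$ is $L$-Lipschitz, then:
\begin{enumerate}[label=(\roman*),nosep]
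\item $y_\bb(h)$ depends on $\bb$ only through $c_h(\bb)$;
\item $y_\bb(h)$ is an average of values $f(\bx)$ with $\rho_i(x_i,b_i)\le2h$ for all $i$, and $\|y_\bb(h)-f(\bb)\|\le\frac32Lh$;
\item $\|y_\bb(h)-y_\bb(h')\|\le4L|h-h'|$.
\end{enumerate}
\end{lemma}
\begin{proof}
A ball of an ultrametric determines all the larger balls that contain it, which gives (i). Let $g(\sigma)=f(c_\sigma(\bb))$. The $i$-th entry of $c_\sigma(\bb)$ is within $\rho_i$-distance $\sigma$ of $b_i$, so $\|g(\sigma)-f(\bb)\|\le L\sigma$. This gives (ii).

The function $g$ is a step function that equals $f(\bb)$ near $0$. Hence $y_\bb$ is continuous, and except at finitely many points
\[
y_\bb'(h)=\frac{\big(g(2h)-g(h)\big)+\big(g(2h)-y_\bb(h)\big)}{h}.
\]
An ultrametric ball of radius $2h$ has diameter at most $2h$, so $\|g(2h)-g(\sigma)\|\le2Lh$ for all $\sigma\le2h$. Both terms of the numerator therefore have norm at most $2Lh$.
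\end{proof}

Let $h_0>h_1>\dots>h_m=0$ be all the values taken by the functions $\rho_i$ and $2\psi_i$. The \emph{Clock Mechanism} proceeds in rounds $j=0,1,\dots,m$, each with two phases:
\begin{enumerate}[label=(\alph*),nosep]
\item if $j\ge1$, each agent $i$ in turn names her $\rho_i$-ball of radius $h_j$;
\item each agent $i$ in turn is asked whether $2\psi_i(b_i)=h_j$.
\end{enumerate}
At the first positive answer the clock stops and the outcome is fixed to $y_\bb(h_j)$, which is known by Lemma~\ref{lem:standing}(i). The agents then complete their reports for the purpose of verification. Thus
\[
\M(\bb)=y_\bb(H(\bb)),\qquad\text{where } H(\bb)=2\max_i\psi_i(b_i).
\]

\begin{lemma}\label{lem:clock}
If $f$ is $L$-Lipschitz, the Clock Mechanism is OSP with fine $8KL$, and $\|\M(\bb)-f(\bb)\|\le3L\max_i\psi_i(b_i)$.
\end{lemma}
\begin{proof}
The error bound follows from Lemma~\ref{lem:standing}(ii). We check that $\M$ is obviously $8KL$-Lipschitz. Let $\bb$ and $\bb'$ diverge at a node of agent $i$. If the clock has already stopped, the two outcomes are equal.

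Suppose that they diverge in phase (a) of round $j$, and let $h=h_{j-1}$. Then $c_h(\bb)=c_h(\bb')$. Also $h_j<\rho_i(b_i,b_i')\le h$, and so $\rho_i(b_i,b'_i)=h$. Since the clock is still running, $H(\bb)<h$ and $H(\bb')<h$. In particular $2\psi_i(b_i)<h$, and Lemma~\ref{lem:defect} gives $h\le2K\,d(b_i,b_i')$. By Lemma~\ref{lem:standing}(ii), both outcomes are averages of values of $f$ on the same product of ultrametric balls of radius $2h$. Hence
\[
\|\M(\bb)-\M(\bb')\|\le2Lh\le4KL\,d(b_i,b_i').
\]

Suppose that they diverge in phase (b) of round $j$, say with the positive answer given in $\bb$. Then $H(\bb)=h_j=2\psi_i(b_i)$ and $2\psi_i(b_i')\le H(\bb')\le h_j$. Since $c_{h_j}(\bb)=c_{h_j}(\bb')$, we have $\M(\bb)=y_{\bb'}(h_j)$. By Lemmas~\ref{lem:standing}(iii) and~\ref{lem:defect},
\[
\|\M(\bb)-\M(\bb')\|\le4L\big(h_j-H(\bb')\big)\le8L\big(\psi_i(b_i)-\psi_i(b_i')\big)\le8KL\,d(b_i,b_i').\qedhere
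\]
\end{proof}

\paragraph{Choosing the ultrametrics.}
It remains to make the defects small. The next lemma is a version of Theorem~3.2 of \citet{MN} for a general measure and a bottom scale. We include a proof, which uses the partitions of \citet{CKR} with the random radii of \citet{NT}.

\begin{lemma}\label{lem:ramsey}
Let $K\ge16$ and let $\mu$ have full support. There is a random ultrametric $\rho\ge d$ such that $\Pr[\psi(t)\le9\eta]\ge\mu(B(t,\eta))^{16/K}$ for all $t\in D$ and $\eta\ge0$.
\end{lemma}
\begin{proof}
Let $\theta=8/K\le1/2$. Draw $U$ uniformly from $[0,1]$ and set $R_j=e^{j+U}$ for $j\in\mathbb Z$. For each $j$, draw an independent infinite sequence of independent samples from $\mu$. The \emph{$j$-center} of a type is the first sample of this sequence within distance $R_j$ of it. Two distinct types have different $j$-centers for all small $j$, and the same one for all large $j$. Set $\rho(t,t')=2eR_j$ for the largest $j$ at which their centers differ. This is an ultrametric. The two types share their $(j+1)$-center, so $d(t,t')\le2R_{j+1}=\rho(t,t')$.

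Say that $t$ is \emph{padded at $j$} if the first sample of the $j$-th sequence that lies in $B(t,e^\theta R_j)$ also lies in $B(t,e^{-\theta}R_j)$. Since $e^\theta+e^{-\theta}\ge2$, this sample is then the $j$-center of every type within distance $(1-e^{-\theta})R_j$ of $t$. Moreover $1-e^{-\theta}\ge3\theta/4>2e/K$. So if $t$ is padded at $j$ and $\rho(t,t')=2eR_j$, then $\rho(t,t')\le K\,d(t,t')$. It follows that $\psi(t)\le9\eta$ whenever $t$ is padded at every $j$ with $2eR_j>9\eta$.

Let $\eta>0$, $\alpha=\ln(9\eta/(2e))$ and $\lambda(u)=\ln\mu(B(t,e^u))$. The function $\lambda$ is non-decreasing and vanishes for large $u$. Given $U$, the padding events are independent, and the $j$-th has probability $\exp(\lambda(j+U-\theta)-\lambda(j+U+\theta))$. Multiplying over the $j$ with $j+U>\alpha$ and applying Jensen's inequality, we get
\[
\Pr[\psi(t)\le9\eta]\ge\exp\int_\alpha^\infty\!\big(\lambda(u-\theta)-\lambda(u+\theta)\big)\,du
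=\exp\int_{\alpha-\theta}^{\alpha+\theta}\!\lambda(u)\,du\ge\mu\big(B(t,e^{\alpha-\theta})\big)^{2\theta}.
\]
Finally $e^{\alpha-\theta}\ge\eta$, because $2e^{3/2}<9$. The case $\eta=0$ follows by letting $\eta$ decrease to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=F/(8L)\ge16$. Draw $\rho_1,\dots,\rho_n$ independently as in Lemma~\ref{lem:ramsey} and run the Clock Mechanism. By Lemma~\ref{lem:clock} it is OSP with fine $F$ for every draw, and its error is at most $27L\eta$ when $\psi_i(b_i)\le9\eta$ for all $i$.
\end{proof}

We draw three consequences. Call a profile $\bb$ \emph{$r$-stable} for $f$ if $f(\bx)=f(\bb)$ whenever $d_\infty(\bx,\bb)\le r$.

\begin{corollary}\label{cor:upper}
Let $0<\eps<1$. In (ii) and (iii), suppose that $(D,d)$ is a subset of diameter $\Delta$ of a $k$-dimensional normed space. There are universally OSP mechanisms with the following guarantees.
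\begin{enumerate}[label=(\roman*),nosep]
\item If $f$ is $L$-Lipschitz and $F\ge128L$, then $\M(\bb)=f(\bb)$ with probability at least $N^{-128nL/F}$, for each $\bb$. This is at least $1-\eps$ for $F=128nL\ln N/\eps$.
\item If $f$ is $L$-Lipschitz and $F\ge128L$, then $E\|\M(\bb)-f(\bb)\|=O(nkL^2\Delta/F)$, for each $\bb$.
\item If $f$ is any function whose range has diameter $R>0$, and $0<r\le\Delta$, then with fine $O\big(\frac{nkR}{\eps r}\log\frac{2\Delta}r\big)$ we have $\M(\bb)=f(\bb)$ with probability at least $1-\eps$, for each $r$-stable $\bb$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $\mu$ uniform and $\eta=0$.

For (ii), draw a uniform point from a norm ball of radius $2\Delta$ centered at some type, and let $\mu$ be the law of the nearest type. Points within $\eta/2$ of $t$ are sent into $B(t,\eta)$, so $\mu(B(t,\eta))\ge(\eta/(4\Delta))^k$ for $\eta\le\Delta$. By Theorem~\ref{thm:main}, the error exceeds $27L\eta$ with probability at most $\frac{128nkL}{F}\ln\frac{4\Delta}\eta$ for $\eta\le\Delta$, and with probability $0$ for $\eta\ge\Delta$. Now integrate over $\eta$.

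For (iii), fix $s_0$ in the range of $f$. Let $\gamma(\bx)$ be the $d_\infty$-distance from $\bx$ to the nearest profile with a different value of $f$. Set $\alpha(\bx)=\min\{1,2\gamma(\bx)/r\}$ and $g=\alpha f+(1-\alpha)s_0$. If $f(\bx)=f(\bx')$, then $|\alpha(\bx)-\alpha(\bx')|\le2d_\infty(\bx,\bx')/r$. Otherwise $\alpha(\bx)$ and $\alpha(\bx')$ are both at most $2d_\infty(\bx,\bx')/r$. So $g$ is $L$-Lipschitz for $L=4R/r$, and $g=f(\bb)$ within distance $r/2$ of an $r$-stable $\bb$. Run the mechanism of (ii) for $g$. By Lemma~\ref{lem:standing}(ii), it returns $f(\bb)$ if all defects $\psi_i(b_i)$ are at most $r/8$. By Lemma~\ref{lem:ramsey} this has probability at least $(r/(288\Delta))^{128nkL/F}$, so $F=128nkL\ln(288\Delta/r)/\eps$ suffices.
\end{proof}

\paragraph{Tightness of the bound.}
We now show that the factors $n$, $\log N$ and $1/\eps$ are needed simultaneously. Let $q=4^8+1=65537$, which is prime.

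\begin{theorem}\label{thm:lower}
There are absolute constants $c\in(0,1)$ and $C>1$ with the following property. Consider the divisible public project on the line, with $n\ge2$ and $N=q^m$ for some $m\ge1$. There is a non-constant function $f$ with $\Fsp(f)\le1/n$ such that, for all $F\ge n$ and $\eta\ge0$, every universally OSP mechanism with fine $F$ has a profile $\bb$ with
\[
\Pr\big[\,|\M(\bb)-f(\bb)|\le\eta\,\big]\ \le\ \big(C(\eta+F/N)\big)^{cn/F}.
\]
\end{theorem}

The idea is as follows. Each question cuts an interval of types, and an agent who lies very near the cut pins down the outcome. We build $f$ so that about $n$ questions must be asked at each of about $\log N$ scales. Each of them pins the outcome too early with probability about $1/F$. The first lemma describes the pinning.

\begin{lemma}\label{lem:cut}
Let $\M$ be a deterministic OSP mechanism with fine $F$ for the divisible public project on the line. Let $X=J_1\times\dots\times J_n$ be a product of intervals of $D$ with $|X|>1$. There are an agent $i$ with $|J_i|>1$, a type $a\in J_i$ and a number $\omega$ such that $|\M(\bb)-\omega|\le F(|b_i-a|+1/N)$ for all $\bb\in X$.
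\end{lemma}
\begin{proof}
The deepest node $u$ with $X\subseteq D(u)$ separates two adjacent types $a,a'\in J_i$ of some agent $i$. Fix $\bx\in X$ with $x_i=a'$ and let $\omega=\M(\bx)$. For $\bb\in X$, the profiles $(a,\bb_{-i})$ and $\bx$ diverge at $u$. The profiles $\bb$ and $(a,\bb_{-i})$ are equal or diverge at some node of $i$. Apply Observation~\ref{obs:lip} to both pairs.
\end{proof}

The second lemma shares a bit among the agents by means of a linear code, as in \citet{Mas}. Let $\tau=\lceil n/4\rceil$.

\begin{lemma}\label{lem:code}
There are disjoint non-empty sets $W_0,W_1\subseteq\mathbb F_q^n$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item for $\xi\in\{0,1\}$, any $\tau$ coordinates of a uniform element of $W_\xi$ are independent and uniform;
\item if $w\in W_0$ and $w'\in W_1$, then $w_i-w'_i\notin\{0,1,-1\}$ for at least $\tau$ indices $i$.
\end{enumerate}
\end{lemma}
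\begin{proof}
Let $\nu=\lfloor n/2\rfloor$ and let $A$ be a uniformly random $\nu\times n$ matrix over $\mathbb F_q$. Up to scaling there are at most $2q^{\nu-1}$ non-trivial combinations of its rows. Each has at most $\tau$ non-zero entries with probability at most $2^nq^{\tau-n}$. Since $n-\nu-\tau+1\ge(n+1)/4$, the product of these two bounds is less than $1$. Fix $A$ for which every non-trivial combination has more than $\tau$ non-zero entries. Then $A$ has rank $\nu$, and $W_0=\ker A$ projects onto $\mathbb F_q^\tau$ on any $\tau$ coordinates. So each of the $q^\nu$ cosets of $W_0$ satisfies (i).

At most $4^nq^{\tau-1}$ vectors have fewer than $\tau$ entries outside $\{0,1,-1\}$. This is less than $q^\nu$, because $\nu-\tau+1\ge(n-1)/4\ge n/8$ and $q>4^8$. Let $W_1$ be a coset that contains none of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instance.} Independently for each \emph{level} $j=1,\dots,m$, draw a uniform bit $\xi_j$ and a uniform word $w^j\in W_{\xi_j}$. Read the entries of the words as digits in $\{0,\dots,q-1\}$ and set
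\[
b_i=\sum_{j=1}^m w^j_i\,q^{-j},\qquad f(\bb)=\frac18\sum_{j=1}^m\xi_j\,q^{-j}.
\]
This defines $f$ on the support $Y$ of the random profile $\bb$. Suppose that the bits of $\bb,\bb'\in Y$ first differ at level $j$. Then $|f(\bb)-f(\bb')|\le q^{-j}/4$. The number $q^j(b_i-b'_i)$ is within $1$ of an integer that is congruent modulo $q$ to the difference of the $j$-th digits. By Lemma~\ref{lem:code}(ii), we get $|b_i-b_i'|\ge q^{-j}$ for at least $n/4$ agents. Hence $|f(\bb)-f(\bb')|\le\frac1n\|\bb-\bb'\|_1$ on $Y$. The usual formula
\[
f(\bx)=\min\Big\{1,\ \min_{\bb\in Y}\big(f(\bb)+\tfrac1n\|\bx-\bb\|_1\big)\Big\}
\]
extends $f$ to $D^n$ and preserves this inequality. So $\Fsp(f)\le1/n$.

By averaging, it suffices to fix a deterministic OSP mechanism $\M$ and bound the probability, over the random $\bb$, of \emph{success}, meaning $|\M(\bb)-f(\bb)|\le\eta$. Let $C=50q$. We may assume $C(\eta+F/N)<1$. Let $\ell$ be the largest integer with $\eta+F/N\le q^{-\ell}/50$, and let $r$ be the least integer with $q^{r-1}\ge50F$. Set $p=q^{-r}$. Then
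\begin{equation}\label{eq:param}
1\le\ell\le m,\qquad q^{-\ell}<C(\eta+F/N),\qquad\frac1{50q^2F}<p\le\frac1{50qF}.
\end{equation}

\emph{Exposing the digits.} We expose $\bb$ gradually, in such a way that the exposed digits of each agent always form a prefix. A level is \emph{closed} if all its $n$ digits are exposed, and \emph{open} otherwise. At the start of each step, every open level will have fewer than $\tau$ exposed digits. Initially nothing is exposed.

While some level in $\{1,\dots,\ell\}$ is open and the process has not been \emph{killed}, we perform the following step. Let $j\le\ell$ be the first open level, so that $\xi_1,\dots,\xi_{j-1}$ are known. The profiles of $D^n$ that agree with the exposed digits form a product of intervals with more than one element. Let $i,a,\omega$ be given by Lemma~\ref{lem:cut} for this product.
\begin{enumerate}[nosep]
\item Expose the next digits of $b_i$ one at a time. Stop when one of them differs from the corresponding digit of $a$, when $r$ have been exposed, or when none is left. Let $T\ge1$ be their number. The step is a \emph{hit} if all of them agree with $a$.
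\item If the step is a hit, close level $j$. This reveals $\xi_j$. Kill the process if $\xi_j$ has the \emph{fatal} value defined below.
\item Close every level that has at least $\tau$ exposed digits.
\end{enumerate}
The number of exposed digits is non-increasing in the level, so both invariants are preserved. There are at most $nm$ steps.

After a hit, $b_i$ and $a$ are equal or share their first $j-1+r$ digits. Hence $F|b_i-a|\le Fq^{1-r}q^{-j}\le q^{-j}/50$, and success implies
\[
|f(\bb)-\omega|\le q^{-j}/50+F/N+\eta\le q^{-j}/25.
\]
Given $\xi_1,\dots,\xi_{j-1}$, any value of $f$ with $\xi_j=0$ differs from any value with $\xi_j=1$ by at least $\frac18(1-\frac1{q-1})q^{-j}>2q^{-j}/25$. So at least one value of $\xi_j$ is incompatible with the last display. We choose one as the fatal value; it depends only on $\omega$ and $\xi_1,\dots,\xi_{j-1}$. Thus success implies that the process is never killed.

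Now condition on everything exposed before the step. The digits exposed in part 1 belong to distinct open levels, each of which then has at most $\tau$ exposed digits. By Lemma~\ref{lem:code}(i) and the independence of the levels, each new digit is uniform given the previous ones, and $\xi_j$ is still uniform at the end of part 1. Therefore $\Pr[T\ge z]\le q^{1-z}$ for all integers $z\ge1$, and $\Pr[\text{hit}]\ge p$. Moreover, given any result of part 1 that is a hit, the process is killed with probability $1/2$.

\emph{A supermartingale.} Let $n_j$ be the number of exposed digits of level $j$, and let
\[
\Phi=\sum_{j\le\ell}\max\{0,\tau-n_j\}.
\]
Initially $\Phi=\tau\ell$, and $\Phi=0$ if the process ends without being killed. Part 1 lowers $\Phi$ by at most $T$, part 2 by at most $\tau$, and part 3 leaves it unchanged. Let $\gamma=p/6$. Let $Z=e^{-\gamma\Phi}$ as long as the process has not been killed, and $Z=0$ afterwards. By \eqref{eq:param} and $F\ge n$ we have $\gamma\tau\le1/4$. Hence $e^{\gamma\tau}/2\le2/3$ and
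\[
E[e^{\gamma T}]=1+\sum_{z\ge1}\Pr[T\ge z]\,e^{\gamma(z-1)}(e^\gamma-1)\le1+\frac{e^\gamma-1}{1-e^\gamma/q}\le1+2\gamma.
\]
The expected factor by which one step multiplies $Z$ is therefore at most
\[
E\Big[e^{\gamma T}\big(1-\tfrac13\mathbf 1_{\text{hit}}\big)\Big]\le1+2\gamma-\frac p3=1.
\]
So the process ends without being killed with probability at most $e^{-\gamma\tau\ell}=(q^{-\ell})^{\gamma\tau/\ln q}$. By \eqref{eq:param}, the theorem follows with $c=1/(1200q^2\ln q)$.
\end{proof}

For a function $f$, let $F_0(f)$ be the infimum of the fines with which a deterministic OSP mechanism implements $f$. For $\eps>0$, let $F_\eps(f)$ be the infimum of the fines with which a universally OSP mechanism returns $f(\bb)$ with probability at least $1-\eps$ on every profile $\bb$.

\begin{corollary}\label{cor:price}
Consider the divisible public project on the line, and let suprema range over non-constant functions $f$. There is an absolute constant $N_0$ such that the following hold.
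\begin{enumerate}[label=(\roman*),nosep]
\item $(n-1)(N-1)\le\sup F_0(f)/\Fsp(f)\le n(N-1)$.
\item If $0<\eps\le1/2$ and $N\ge\max\{N_0,(n/\eps)^3\}$ is a power of $q$, then $\sup F_\eps(f)/\Fsp(f)=\Theta(n^2\log N/\eps)$. Moreover, the supremum of $F_\eps(f)$ over $1$-Lipschitz $f$ is $\Theta(n\log N/\eps)$.
\item If $N$ is a power of $q$ and $\max\{n,128\}\le F\le N/(4C)$, then the least expected error that universally OSP mechanisms with fine $F$ can guarantee, for all $1$-Lipschitz functions and all profiles, is $\Theta(n/F)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Recall that $f$ is $n\Fsp(f)$-Lipschitz. Claim (i) then follows from Theorem~\ref{thm:det}, and the upper bounds in (ii) and (iii) follow from Corollary~\ref{cor:upper}. For the lower bounds take the function of Theorem~\ref{thm:lower}, which is $1$-Lipschitz.

In (ii), suppose that the fine $F$ suffices. Then so does $F'=\max\{F,n\}$. If $F'\ge\sqrt N$, then $F'\ge(n/\eps)N^{1/6}\ge n\ln N/(6\eps)$. Otherwise, for $N\ge C^4$, the theorem with $\eta=0$ gives $e^{-2\eps}\le1-\eps\le N^{-cn/(4F')}$. In both cases $F'\ge cn\ln N/(8\eps)$. This exceeds $n$ if $N_0$ is large, and so $F=F'$.

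In (iii), take $\eta=1/(4C)$. On some profile the error exceeds $\eta$ with probability at least $1-2^{-cn/F}=\Omega(n/F)$.
\end{proof}

\section{Conclusions}
With a noisy device, the fine that makes a Lipschitz function obviously strategyproof is governed by how far the detection probabilities are from a hierarchy. Deterministic mechanisms pay the full ultrametric distortion. Randomized ones need the hierarchy to be accurate only around the types that actually occur, and they pay a factor that is logarithmic in the number of types. All our mechanisms verify every agent. If each agent is checked only with probability $\pi$, the same results hold with the fine divided by $\pi$.

Theorem~\ref{thm:det} is exact for every metric, whereas our randomized lower bound is for the line. It would be interesting to find the invariant that governs the randomized fine on each metric. The function in Theorem~\ref{thm:lower} is also built for the purpose, and the median or the mean may admit a better dependence on $n$. Finally, that lower bound concerns universal OSP. We do not know how much smaller the fines can be under OSP in expectation, the weaker notion defined by \citet{FV18}.

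\end{document}
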